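\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\begin{document}

\title{A Short Proof of the Competitive Ratio Bound for RetroRenting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application provider can either forward requests to a distant server or pay to fetch its service to an edge server and rent space there. RetroRenting (RR), due to Lakshmi Narayana, Moharir and Karamchandani, is an online policy for this choice. Their main theorem bounds its competitive ratio by $4+2(\kappa-\cmin)/M-3\cmin/\kappa$, where $M$ is the fetch cost, $\kappa$ is the edge capacity, and rents lie in $[\cmin,\cmax]$ with $0<\cmin<\kappa$ and $\cmax\le M+\kappa$. Their proof uses eleven lemmas relating RR to the optimal offline policy.

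We derive the same bound from two short counting arguments. Both work directly from the definition of RR and apply to an arbitrary competing schedule, so no property of the offline optimum is needed. As in the original proof and in the efficient implementation of RR, the policy may look back over a single time-slot. We show that the bound fails without this convention.
\end{abstract}

\section{Introduction}
Hosting a service near its users saves the cost of forwarding their requests to a back-end server. In return, the provider pays once to fetch the service and then pays rent for as long as it stays. When demand and rent change unpredictably, the provider must decide online when to fetch and when to evict.

The RetroRenting (RR) policy of \cite{rr,rrconf} changes state as soon as the other state would have saved at least one fetch cost over some recent interval. The main theorem of \cite{rr} bounds its competitive ratio for arbitrary arrivals and bounded, time-varying rents. Together with a lower bound for all deterministic policies, it shows that RR is order-optimal in the edge capacity. The focus of this note is the proof of that theorem.

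\subsection{Our Contributions}
Suppose that RR fetches $N$ times on a given input. We show that RR pays at most $N$ times one constant more than any other schedule (Lemma~\ref{lem:excess}), and that every schedule pays at least $N$ times another constant (Lemma~\ref{lem:floor}). Dividing gives the theorem, in a slightly sharper form.

The simplification comes from counting the intervals on which RR and its competitor disagree. There are at most as many of these as there are fetches by the two schedules together. By the definition of RR, each costs RR less than one fetch, apart from a last slot in which RR switches. The competitor's fetch costs therefore cancel, however the two schedules are interleaved.

We also give an input on which the bound is approached, for integer $M$ and $\cmax=M+\kappa$, as $\cmin\to0$. The stochastic and Time-To-Live results of \cite{rr} are not considered here.

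\subsection{Related Work}
The model and the policy come from \cite{rr,rrconf}, which build on the service caching model of \cite{redled}. The proof in \cite{rr} cuts time into frames at the fetches of the offline optimum. Lemmas 3--13 there establish that the switches of RR and of the optimum interleave, and supply the estimates for the four parts of a frame. The last frame is treated separately. The same frame method is used in \cite{bltn} for two levels of rented capacity. Our two constants are essentially the per-frame constants of \cite{rr}. The ideas of isolating the last slot before a switch, and of counting the slots needed to recover a fetch cost, are also from that paper. Our proof differs in that it needs no interleaving and no exchange arguments.

When the cost of a slot is seen before its state is chosen, two-state switching is a metrical task system, with optimal deterministic ratio $3$ \cite{bls}. The CHASE algorithm \cite{chase,stay} is the counterpart of RR in that setting. Its analysis also compares costs on segments where two schedules differ, but it first constructs an explicit offline optimum from a clipped cumulative cost difference. We use neither that construction nor a work function or potential.

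Finally, summing guarantees over intervals to compete with a switching benchmark is a familiar idea in online learning; see, e.g., \cite{dm}. Lemma~\ref{lem:floor} is a phase argument of the usual rent-or-buy kind \cite{snoopy}. No result from these works is used in our proofs.

\section{System Setup}
\subsection{Arrivals and Rent Costs}
We use the adversarial model of \cite{rr}. In time-slot $t=1,\dots,T$, an arbitrary number $x_t\ge0$ of requests arrive, and the rent is an arbitrary $c_t\in[\cmin,\cmax]$. A hosted service handles up to $\kappa\in\mathbb Z^+$ requests per slot. Hosting decisions are made at the end of each slot.

We assume $0<\cmin<\kappa$. The second inequality is implicit in \cite{rr}. If it fails, hosting never saves anything, and RR never fetches and is optimal.

\subsection{Cost Model}
A \emph{schedule} is a binary sequence $s=(s_0,\dots,s_{T+1})$ with $s_0=0$, where $s_t=1$ means that the service is hosted in slot $t$. A change from $0$ to $1$ is a \emph{fetch} and costs $M>1$. A change from $1$ to $0$ is an \emph{eviction} and is free. Both are called \emph{switches}. A schedule may fetch before slot~$1$.

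Each forwarded request costs one unit. Slot $t$ thus costs $x_t$ without hosting and $c_t+(x_t-\kappa)^+$ with hosting. The \emph{gain} from hosting is the difference
\[
g_t=\min\{x_t,\kappa\}-c_t .
\]
Write $g(I)=\sum_{t\in I}g_t$ and $K=\kappa-\cmin$, so that
\begin{equation}\label{eq:range}
-\cmax\le g_t\le K .
\end{equation}
If $s$ makes $N(s)$ fetches, its total cost is
\begin{equation}\label{eq:cost}
C(s)=\sum_{t=1}^T (x_t-s_tg_t)+M\,N(s).
\end{equation}

\subsection{Metric and Goal}
The competitive ratio $\rho^{\mathcal P}$ of an online policy $\mathcal P$ is the infimum of all $\rho$ such that, on every finite input, $\mathcal P$ pays at most $\rho\,C(s)$ for every schedule $s$. No additive constant is allowed. The goal is to bound $\rho^{\mathrm{RR}}$.

\section{Main Results and Discussion}
\subsection{The RetroRenting Policy}
\begin{definition}[RR \cite{rr}]\label{def:rr}
The schedule $r$ of RR starts with $r_0=r_1=0$. A \emph{window} at time $t$ is an interval $[\tau,t]$, with $1\le\tau\le t$, on which $r$ is constant. At the end of slot $t$:
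\begin{itemize}
\item[--] if $r_t=0$, RR fetches exactly when some window $I$ at time $t$ has $g(I)\ge M$;
\item[--] if $r_t=1$, RR evicts exactly when some window $J$ at time $t$ has $g(J)\le -M$.
\end{itemize}
\end{definition}

\begin{remark}
The pseudocode of Algorithm~1 in \cite{rr} prints $\tau<t$. The proof in \cite{rr} and its efficient implementation of RR both allow $\tau=t$, as we do. The Appendix shows that this reading is necessary for the theorem to hold.
\end{remark}

\subsection{Performance Guarantees for RR}
\begin{theorem}\label{thm:main}
Let $0<\cmin<\kappa$ and $K=\kappa-\cmin$. Then
\begin{equation}\label{eq:sharp}
\rho^{\mathrm{RR}}\le 1+\frac{2M+K+\cmax}{M+\cmin\lceil M/K\rceil}.
\end{equation}
In particular, if $\cmax\le M+\kappa$, then
\begin{equation}\label{eq:orig}
\rho^{\mathrm{RR}}\le 4+\frac{2(\kappa-\cmin)}{M}-\frac{3\cmin}{\kappa}.
\end{equation}
\end{theorem}

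The restriction $\cmax\le M+\kappa$ is a standing assumption of \cite{rr} (Remark~2 there), and \eqref{eq:orig} is Theorem~1 of that paper. The next result shows that its constants $4$ and $2$ cannot be lowered.

\begin{proposition}\label{prop:tight}
Fix $\kappa$ and an integer $M\ge2$, and let $\cmax=M+\kappa$. Then $\rho^{\mathrm{RR}}\to4+2\kappa/M$ as $\cmin\to0$.
\end{proposition}

For completeness, we also recall the lower bound of \cite[Theorem~2]{rr}. Its proof was already short, and we use the same adversary.

\begin{theorem}[\cite{rr}]\label{thm:lower}
Every deterministic online policy $\mathcal P$ satisfies
\[
\rho^{\mathcal P}\ge\min\Big\{1+\frac{\kappa}{M+\cmin},\ \frac{\kappa}{\cmin}\Big\}.
\]
\end{theorem}

For fixed $M$ and $\cmin$, this bound and \eqref{eq:orig} both grow linearly in $\kappa$. Hence, when $\cmax\le M+\kappa$, RR is order-optimal in $\kappa$ among deterministic policies.

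\section{Proof Outline}
Each half of the proof of Theorem~\ref{thm:main} uses one direction of Definition~\ref{def:rr}. RR switches \emph{whenever} a window has cost it $M$. This limits its loss on each interval of disagreement with a competitor, and it remains to count those intervals. RR switches \emph{only when} a window has cost it $M$. Between two of its fetches there is therefore a window that is bad for hosting, followed by one that is bad for forwarding. A competitor must pay for one of these windows or pay for a fetch.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Fix an input and any schedule $s$. Let $N=N(r)$ be the number of fetches by RR.

\begin{lemma}\label{lem:excess}
$C(r)-C(s)\le N\,(2M+K+\cmax)$.
\end{lemma}
\begin{IEEEproof}
A \emph{stretch} is a maximal interval in $[1,T]$ on which $(r_t,s_t)$ is constantly $(0,1)$ or constantly $(1,0)$. Let $P$ be the number of stretches. To count them, regard both schedules as $0$ after slot $T$. They then switch at most $2N$ and $2N(s)$ times, respectively. At each of the two ends of a stretch some schedule switches, and where two stretches meet both do. Hence
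\begin{equation}\label{eq:count}
P\le N+N(s).
\end{equation}

The \emph{loss} on a stretch $[a,b]$ is $\sum_{t=a}^b(s_t-r_t)g_t$. It equals $g([a,b])$ if RR is not hosting there and $-g([a,b])$ if it is. Since $[a,b]$ is a window, the loss is less than $M$ unless RR switches at the end of slot $b$. In that case the loss on $[a,b-1]$ is still less than $M$, because this interval is empty or is a window after which RR did not switch. By \eqref{eq:range}, slot $b$ adds at most $K$ if the switch is a fetch and at most $\cmax$ if it is an eviction.

RR fetches $N$ times and evicts at most $N$ times, so the losses sum to at most $PM+N(K+\cmax)$. By \eqref{eq:cost},
\[
C(r)-C(s)\le PM+N(K+\cmax)+M\big(N-N(s)\big),
\]
and \eqref{eq:count} gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:floor}
$C(s)\ge N\,\big(M+\cmin\lceil M/K\rceil\big)$.
\end{lemma}
\begin{IEEEproof}
Let RR fetch at the ends of slots $f_1<\dots<f_N$, and put $f_0=0$. Charge each fetch of $s$ to the slot that follows it. It suffices to show that $s$ pays at least $M+\cmin\lceil M/K\rceil$ in each \emph{block} $[f_{i-1}+1,f_i]$.

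The block ends with a window $I$ such that $g(I)\ge M$. Let $I^+=\{t\in I:g_t>0\}$. Then $g(I^+)\ge M$, so $|I^+|\ge\lceil M/K\rceil$ by \eqref{eq:range}. Slot $t$ costs at least $c_t$ with hosting and at least $c_t+g_t$ without. Thus $s$ pays at least $\sum_{t\in I^+}c_t\ge\cmin\lceil M/K\rceil$ on $I^+$. We find a further $M$ in each of three cases.
\begin{itemize}
\item[--] A fetch of $s$ is charged to the block. This costs $M$.
\item[--] The schedule $s$ never hosts in $I$. It then pays a further $g(I^+)\ge M$ on $I^+$.
\item[--] Otherwise, $s$ hosts without interruption from slot $f_{i-1}$ into $I$, and $i\ge2$ because $s_0=0$. RR therefore evicted in this block before $I$, on account of a window $J$ in the block with $g(J)\le-M$. As $s$ hosts throughout $J$, it pays rent $\sum_{t\in J}c_t\ge-g(J)\ge M$ there.
\end{itemize}
This proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
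Lemma~\ref{lem:floor} bounds $N$ in terms of $C(s)$, and substituting in Lemma~\ref{lem:excess} gives \eqref{eq:sharp}. The denominator in \eqref{eq:sharp} is at least $M+\cmin M/K=M\kappa/K$. If $\cmax\le M+\kappa$, the numerator is at most $3M+2\kappa$. Hence
\[
\rho^{\mathrm{RR}}\le1+\frac{3K}{\kappa}+\frac{2K}{M},
\]
which is \eqref{eq:orig}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:tight}}
\begin{IEEEproof}
Let $\cmin=\varepsilon\le1/(M+1)$. Take $M$ slots with $(x_t,c_t)=(1,\varepsilon)$, followed by the three slots
\[
(\kappa,\varepsilon),\qquad(0,M-\varepsilon),\qquad(0,M+\kappa).
\]
The total gain first reaches $M$ in slot $M+1$, so RR fetches then. The next slot has gain greater than $-M$, so RR hosts in both remaining slots. It pays $4M+2\kappa-\varepsilon$ in all. Hosting in exactly the first $M+1$ slots costs $M+(M+1)\varepsilon$. As $\varepsilon\to0$, the ratio of these costs and the bound \eqref{eq:orig} both tend to $4+2\kappa/M$.
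\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{IEEEproof}
Keep the rent at $\cmin$, and send $\kappa$ requests per slot until $\mathcal P$ fetches. If it never does, compare it with permanent hosting. The ratio $T\kappa/(M+T\cmin)$ tends to $\kappa/\cmin$.

If $\mathcal P$ fetches after $n$ slots, finish with one slot without requests. For $n=0$, the optimum pays nothing while $\mathcal P$ pays at least $M$, so $\rho^{\mathcal P}=\infty$. For $n\ge1$, comparison with hosting in slots $1,\dots,n$ gives
\[
\rho^{\mathcal P}\ge\frac{(\kappa+M+\cmin)+(n-1)\kappa}{(M+\cmin)+(n-1)\cmin},
\]
which is at least the stated minimum.
\end{IEEEproof}

\section{Conclusions}
The competitive ratio bound for RR follows from a count of the intervals on which RR disagrees with a competitor, together with a charge that every schedule pays for each fetch by RR. The structure of the offline optimum plays no part. It would be interesting to know whether a similar count simplifies the analysis of policies with more than two hosting levels \cite{partial}.

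\appendix[One-Slot Windows]
This appendix concerns only the identification of the policy, and is not used in the proofs above.

The efficient implementation in \cite{rr} sets $\Delta(0)=0$ and
\[
\Delta(t)=\min\{M,\max\{0,\Delta(t-1)+g_t\}\}.
\]
It fetches when $\Delta(t)=M$ and evicts when $\Delta(t)=0$. This is the policy of Definition~\ref{def:rr}. Indeed, a window at time $t$ is either $\{t\}$ or a window at time $t-1$ extended by one slot. By induction from the last switch, the largest gain of a window is $\Delta(t-1)+g_t$ while the service is not hosted. Likewise, the smallest gain of a window is $\Delta(t-1)+g_t-M$ while it is hosted. The two sets of tests therefore agree.

If one-slot windows are excluded, \eqref{eq:orig} can fail. Take $\kappa=10$, $M=2$, $\cmin=0.1$ and $\cmax=12$, and repeat the four slots
\[
(x_t,c_t)=(10,0.1),\ (10,0.1),\ (0,12),\ (0,12).
\]
The restricted policy fetches after the second slot of each period and evicts after the fourth. It pays $20+2+24=46$ per period. Hosting in the first two slots of each period costs $2.2$ per period. The ratio exceeds $20$, whereas the right side of \eqref{eq:orig} is $13.87$.

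\end{document}
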